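\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\keywords{Robust control, $\nu$-metric, length metric, Cauchy index, diffusion equation}
\subjclass[2010]{Primary 93B36; Secondary 93B27, 93C20, 30H50}

\title[Shortest paths in the $\nu$-metric]{Shortest paths in the $\nu$-metric, and the diffusion equation with point observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the infimum $\ell$ of the $\nu$-lengths of paths joining two plants, within the class of plants whose coprime factors are continuous on the closed right half-plane and at infinity. For complex plants, and for real plants with more than one input or output, $\ell\le 3\pi/2$. For real scalar plants, $\ell$ equals an explicit quantity built from the Cauchy index whenever that quantity is at least $3\pi/2$, and otherwise $\ell\le3\pi/2$. For the diffusion equation with boundary control and point observation, sufficiently close interior sensor positions are joined by a geodesic, but sliding the sensor is never a shortest path. With a reaction term, two fixed sensor positions can be arbitrarily close in the $\nu$-metric and arbitrarily far apart in $\ell$.
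\end{abstract}

\maketitle

\section{Introduction}

\noindent The purpose of this article is to find out how far one has to travel, in the $\nu$-metric, in order to deform one plant into another. The guiding example is the displacement of a sensor along a heated rod.

The $\nu$-metric $d$ was defined for rational plants by Vinnicombe \cite{Vin}, and for classes of irrational plants in \cite{BalSas,Sas14}. If an index condition holds, then $d(p,q)$ is the largest chordal distance $\kappa(p,q)$ between the frequency responses of $p$ and $q$. If it fails, then $d(p,q)=1$. A controller whose stability margin at $p$ exceeds $d(p,q)$ also stabilises $q$.

\smallskip
\noindent{\bf Motivation.}
Sasane \cite{Sas25} considered a rod heated at one end and observed at a point $a\in(0,1)$, with transfer function
$$
p_a(s)=\frac{\cosh(a\sqrt s)}{\sqrt s\,\sinh\sqrt s}.
$$
By differentiating coprime factors with respect to $a$, he proved that $a\mapsto p_a$ is locally Lipschitz for $d$. Sliding the sensor thus traces a path of finite length in the space of plants. Is it a shortest path? More generally, let
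$$
\ell(p,q):=\inf\{\text{$d$-length of a path from $p$ to $q$}\}.
$$
This is the total change needed to get from $p$ to $q$ by small steps. Unlike $d$, it is not cut off at $1$, so it attaches a size to a failure of the index condition. One might expect this size to grow with the index, or with the number of unstable poles that must be created or moved. We show that it does not. The only source of large distances is the behaviour of a real scalar plant on the positive real axis.

\smallskip
\noindent{\bf Contributions.}
All plants, including those along a path, are assumed to have coprime factors continuous on the closed right half-plane and at infinity. As in \cite{Sas25}, improper plants are admitted. Put $\alpha:=\arcsin\kappa(p,q)$.
\begin{itemize}
\item For complex plants, and for real plants which are not scalar, $\ell\le\pi+\alpha\le\frac{3\pi}2$. If the index condition fails, then $|\ell-\pi|\le\alpha$, however large the index is (Theorem~\ref{main}).
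\item For real scalar plants,
$$
\varrho\le\ell\le\max\{\varrho,\pi+\alpha\},
$$
where $\varrho$, defined in \eqref{rho}, compares the rotations of $\arctan p$ and $\arctan q$ along $[0,\infty]$. Hence $\ell=\varrho$ whenever $\varrho\ge\frac{3\pi}2$ (Theorem~\ref{main}).
\item The inequality $\ell\ge\arcsin d$ can be strict for arbitrarily close stable plants of first order (Proposition~\ref{nomid}). For $p_a,p_b$ with $b$ close to $a$ it is an equality, and a shortest path exists. Sliding the sensor is never a shortest path (Theorem~\ref{rod}).
\item For the rod with a reaction term $\lambda w$, we find the limit of $\ell/\sqrt\lambda$ as $\lambda\to\infty$. It depends on the arithmetic of the two sensor positions (Theorem~\ref{react}). For the positions $\frac13,\frac23$ and each integer $k\ge2$, there is a $\lambda$ for which $d<\frac1{8k}$ and $\ell=k\pi$.
\end{itemize}
We do not determine the best constant in place of $\frac{3\pi}2$, beyond showing that it is at least $\pi$. The paths in Theorem~\ref{main} pass through plants of high order, and no lower bound on their stability margins is claimed.

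The earlier work known to us on such paths concerns their existence. Brockett \cite{Bro} showed that the Cauchy index labels the components of the space of real rational functions of fixed degree. Brinsmead and Anderson studied homotopies inside $\nu$-balls, and found a Cauchy index obstruction peculiar to the scalar case (see \cite{Bri}; we quote this from memory and do not use it). Paths continuous for $d$ are used in the stability analysis of \cite{CJK}, and small $\nu$-balls are shown to be path connected in \cite{KC}. Our lower bounds are quantitative forms of these known obstructions, and the main new point is the upper bound. Its proof adds a term $z^MV(z)$ with $M$ large, a device familiar from the theory of analytic discs (see, e.g., \cite{FG}).

The article is arranged as follows.
\begin{itemize}
\item Section~\ref{S2} recalls $d$ and introduces $\ell$.
\item Section~\ref{S3} describes the control system.
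\item Section~\ref{S4} proves the general bounds for $\ell$.
\item Sections~\ref{S5} and \ref{S6} treat nearby plants and the rod.
\end{itemize}

\section{The $\nu$-metric and its length metric}\label{S2}

\noindent We pass between the right half-plane and the unit disc $\mD$ by $s=\frac{1+z}{1-z}$, so that $[0,\infty]$ corresponds to $[-1,1]$. Let $\mT$ be the unit circle and $A_\mC$ the disc algebra. Call a function $f$ {\em symmetric} if $f(\bar z)=\overline{f(z)}$, and let $A_\mR$ consist of the symmetric elements of $A_\mC$.

Fix $\mK\in\{\mR,\mC\}$, a number $m$ of inputs and a number $n$ of outputs. A {\em symbol} is a matrix
$$
G=\begin{bmatrix}N\\ D\end{bmatrix}\in A_\mK^{(n+m)\times m}
$$
which has rank $m$ everywhere in $\overline\mD$, and whose lower $m\times m$ block satisfies $\det D\not\equiv0$. The rank condition is equivalent to the existence of a left inverse over $A_\mK$, that is, to coprimeness. Let $\mS$ be the set of the resulting plants $p=ND^{-1}$. A plant determines its symbol $G_p$ up to a right factor invertible over $A_\mK$. The case $\mK=\mR$, $m=n=1$ is called the {\em real scalar case}.

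For an $(n+m)\times m$ matrix $X$ of rank $m$, put $|X|:=(X^*X)^{1/2}$, and let $\Pi_X$ be the orthogonal projection onto its range. The largest principal angle $\angle(X,Y)\in[0,\frac\pi2]$ is given by
$$
\sin\angle(X,Y)=\big\|(I-\Pi_X)Y|Y|^{-1}\big\|=\|\Pi_X-\Pi_Y\|.
$$
It is a metric on the ranges, and it is less than $\frac\pi2$ exactly when $X^*Y$ is invertible. A smooth curve $X_t$ has speed
\begin{equation}\label{speed}
\big\|(I-\Pi_{X_t})\dot X_t|X_t|^{-1}\big\|.
\end{equation}
If $m=n=1$, the ranges form the Riemann sphere of radius $\frac12$, and \eqref{speed} equals $|\det(X_t,\dot X_t)|/|X_t|^2$.

For $p,q\in\mS$, let
$$
\alpha(p,q):=\max_{z\in\mT}\angle(G_p(z),G_q(z)),\qquad\kappa(p,q):=\sin\alpha(p,q).
$$
The {\em index condition} says that $\det(G_p^*G_q)$ has no zero on $\mT$ and has winding number $0$. We set $d=\kappa$ when it holds, and $d=1$ otherwise. On rational plants this is the metric of \cite{Vin,BalSas}. Since $d$ is continuous under uniform convergence of symbols, polynomial approximation shows that it is a metric on $\mS$. For scalar plants it is the restriction to $\mS$ of the metric used in \cite{Sas25}.

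The first lemma is the known fact that $d$ induces the graph topology.

\begin{lemma}\label{top}
We have $d(p_j,p)\to0$ if and only if the $p_j$ have symbols converging uniformly on $\overline\mD$ to $G_p$.
\end{lemma}

\begin{proof}
Sufficiency is clear. For necessity, let $G=G_p$, let $Y$ be a left inverse of $G$, and let $G_j$ be any symbol of $p_j$. On $\mT$ write $G_j=GC_j+Z_j$ with $G^*Z_j=0$. For large $j$, the function $\det C_j$ has no zero and has winding number $0$, and $\|Z_jC_j^{-1}\|\le\|G\|\tan\alpha(p_j,p)\to0$. By the argument principle, $YG_j=(I+YZ_jC_j^{-1})C_j$ is then invertible over $A_\mK$. Finally,
$$
G_j(YG_j)^{-1}=(G+Z_jC_j^{-1})(I+YZ_jC_j^{-1})^{-1}\to G
$$
uniformly on $\mT$, and hence on $\overline\mD$.
\end{proof}

A {\em path} is a $d$-continuous map $t\mapsto q_t$ from a compact interval into $\mS$. Its length is the supremum of $\sum d(q_{t_j},q_{t_{j+1}})$ over partitions. On fine partitions $d=\sin\alpha$ with $\alpha$ uniformly small, so the length is also the supremum of $\sum\alpha(q_{t_j},q_{t_{j+1}})$. We let $\ell(p,q)$ be the infimum of the lengths of paths in $\mS$ from $p$ to $q$. A path attaining it is a {\em geodesic}.

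\begin{lemma}\label{seg}
Let $K$ be a compact set of matrices of rank $m$, and let $\epsilon>0$. There is a $\delta>0$ such that if $X,Y$ lie within $\delta$ of the same point of $K$, then $X_t=(1-t)X+tY$ has rank $m$, and
$$
\angle(X_t,X_{t'})\le(1+\epsilon)\,|t-t'|\,\angle(X,Y)\qquad(t,t'\in[0,1]).
$$
\end{lemma}

\begin{proof}
Write $Y=XC+Z$ with $X^*Z=0$, and put $C_t=(1-t)I+tC$. Differentiating $X_tC_t^{-1}=X+tZC_t^{-1}$ gives
$(I-\Pi_{X_t})\dot X_t=(I-\Pi_{X_t})ZC_t^{-1}$.
So \eqref{speed} is at most
$$
\big\|Z|Y|^{-1}\big\|\cdot\big\||Y|C_t^{-1}|X_t|^{-1}\big\|.
$$
The first factor is $\sin\angle(X,Y)$. The second tends uniformly to $1$ as $\delta\to0$.
\end{proof}

Symbols form an open set. The two lemmas therefore show that $\ell(p_j,p)\to0$ if and only if $d(p_j,p)\to0$.

In the real scalar case, put $e(\phi):=(\sin\phi,\cos\phi)^\top$. There is a continuous $\phi_p:[-1,1]\to\mR$, unique up to a multiple of $\pi$, such that $G_p(x)$ is parallel to $e(\phi_p(x))$. Thus $\phi_p$ is a continuous branch of $\arctan p$, continued through the real poles. Define
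\begin{equation}\label{rho}
\varrho(p,q):=\min_{j\in\mZ}\;\max_{x=\pm1}\;|\phi_q(x)-\phi_p(x)+j\pi|.
\end{equation}
This is easy to compute. In the variable $s$, if $p$ is finite at $0$ and $\infty$, then
\begin{equation}\label{cauchy}
\phi_p|_{s=0}-\phi_p|_{s=\infty}=\arctan p(0)-\arctan p(\infty)+\pi I(p).
\end{equation}
Here $I(p)$ is the {\em Cauchy index} on $(0,\infty)$, the number of jumps of $p$ from $-\infty$ to $+\infty$ minus the number from $+\infty$ to $-\infty$. If the positive poles are simple, it is the sum of the signs of their residues.

\section{Control system}\label{S3}

\noindent For $a\in(0,1)$ and $\lambda\ge0$, consider
$$
\begin{array}{ll}
w_t=w_{xx}+\lambda w&(0<x<1),\\[2pt]
w_x(0,t)=0,\quad w_x(1,t)=u(t),\qquad&y(t)=w(a,t),
\end{array}
$$
with zero initial state. The system of \cite{Sas25} is the case $\lambda=0$, and in general the transfer function is $p_{a,\lambda}(s):=p_a(s-\lambda)$. The function $p_a$ is meromorphic in $\mC$ and tends to $0$ at infinity in every right half-plane. Its poles are simple and lie among the points $-j^2\pi^2$, $j\ge0$. The residue is $1$ for $j=0$, and $2\cos(j\pi(1-a))$ for $j\ge1$.

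For $\lambda=0$ we use the real symbol
$$
G_a:=\frac1{s+1}\begin{bmatrix}s\,p_a(s)\\ s\end{bmatrix},
$$
which equals $(1,0)^\top$ at $s=0$ and $(0,1)^\top$ at $s=\infty$. The derivative
$\partial_ap_a=\sinh(a\sqrt s)/\sinh\sqrt s$
is jointly continuous for $a\in(0,1)$ and $s$ in the closed right half-plane. It tends to $0$ as $s\to\infty$, locally uniformly in $a$. So $a\mapsto G_a\in A_\mR^2$ is continuously differentiable, and the {\em sensor path} $[a,b]\ni x\mapsto p_x$ has finite length.

For $\lambda>0$ we assume that $\sqrt\lambda\notin\pi\mZ$. If $B$ is the real finite Blaschke product formed from the unstable poles of $p_{a,\lambda}$, then $(Bp_{a,\lambda},B)^\top$ is a real symbol. The residues above give
\begin{equation}\label{sum}
I(p_{a,\lambda})=\sum_{0\le j<\sqrt\lambda/\pi}\sgn\cos(j\pi(1-a)),\qquad\sgn0:=0.
\end{equation}

\section{Computation of the length metric $\ell(p,q)$}\label{S4}

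\noindent We begin with the lower bounds.

\begin{proposition}\label{low}
For all $p,q\in\mS$ we have $\ell\ge\alpha$. If the index condition fails, then $\ell\ge\pi-\alpha$. In the real scalar case, $\ell\ge\varrho$.
\end{proposition}

\begin{proof}
Let $q_t$ be a path of length $L$ from $p$ to $q$. The triangle inequality for $\alpha$ gives $L\ge\alpha(p,q)$. It also gives
$$
2\alpha(p,q_t)\le\alpha(p,q_t)+\alpha(q_t,q)+\alpha(p,q)\le L+\alpha(p,q).
$$
If $L<\pi-\alpha(p,q)$, then $\det(G_p^*G_{q_t})$ therefore never vanishes on $\mT$. Its winding number does not depend on the choice of symbols, and is locally constant in $t$ by Lemma~\ref{top}. So the index condition holds for $p,q$.

In the real scalar case, Lemma~\ref{top} allows us to choose $\phi_{q_t}(x)$ jointly continuous in $(t,x)$. For $t'$ close to $t$ we have $|\phi_{q_t}(\pm1)-\phi_{q_{t'}}(\pm1)|\le\alpha(q_t,q_{t'})$. Summing over a fine partition gives $\varrho\le L$.
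\end{proof}

The next proposition is the main step. It converts a motion of subspaces on $\mT$, with no analyticity at all, into a path of plants, at an extra cost of $\pi$. The idea is to turn the graph through a right angle using a term $z^MV$. This term then governs the symbol on $\mT$, where length is measured, but it is negligible on compact subsets of $\mD$. There the plant can be changed at almost no cost.

\begin{proposition}\label{key}
Let $m\le n$, and let $G_0,G_1$ be polynomial symbols of $p,q$. Let $E_t(z)$, $(t,z)\in[0,1]\times\mT$, be a continuous family of $(n+m)\times m$ isometries, symmetric in $z$ if $\mK=\mR$, such that on $\mT$
$$
E_0^*G_0=0,\qquad E_1^*G_1=0,\qquad\angle(E_t,E_{t'})\le L|t-t'|.
$$
In the real scalar case, suppose also that there is a continuous family $h_t(x)\in\mR^2\setminus\{0\}$, $(t,x)\in[0,1]\times[-1,1]$, with
$$
h_0=G_0,\qquad h_1=G_1,\qquad\langle h_t(x),E_t(x)\rangle\ge0\ \text{ for }x=\pm1.
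$$
Then for every $L'>\pi+L$ there is a path of rational plants in $\mS$ from $p$ to $q$ of length less than $L'$.
\end{proposition}

\begin{proof}
{\em Step 1: A model path.}
Put $S_t=(1-t)|G_0|+t|G_1|$ on $\mT$, and define
$$
(u_t,v_t):=\begin{cases}
(-\sin t\;G_0,\ \cos t\;E_0S_0),&-\frac\pi2\le t\le0,\\
(0,\ E_tS_t),&0\le t\le1,\\
(\sin(t-1)\,G_1,\ \cos(t-1)\,E_1S_1),&1\le t\le1+\frac\pi2.
\end{cases}
$$
Extend $E_t$ and $h_t$ to be constant in $t$ on the two outer intervals. For $z,w\in\mT$, let $\Phi_t(z,w):=u_t(z)+wv_t(z)$. On the first interval, $\Phi_t^*\Phi_{t'}=\cos(t-t')S_0^2$. So $\Phi_t$ has rank $m$ there, and $\angle(\Phi_t,\Phi_{t'})=|t-t'|$. The last interval is similar, and on the middle one $\Phi_t$ has the same range as $E_t$. Hence every partition $t_0<\dots<t_J$ of $[-\frac\pi2,1+\frac\pi2]$ containing $0$ and $1$ satisfies
$$
\sum_j\max_{z,w\in\mT}\angle(\Phi_{t_j},\Phi_{t_{j+1}})\le\pi+L.
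$$

\smallskip\noindent{\em Step 2: Polynomial vertices.}
Fix $\epsilon>0$. Take $\delta$ from Lemma~\ref{seg} for the compact set of values of $\Phi$, and choose the partition so that $\|\Phi_{t_{j+1}}-\Phi_{t_j}\|<\frac\delta2$ everywhere. In the real scalar case we also require the Euclidean angle between $h_{t_j}(x)$ and $h_{t_{j+1}}(x)$ to be less than $\frac\pi4$ for all $x$, and likewise for $E_{t_j}(x)$ and $E_{t_{j+1}}(x)$ at $x=\pm1$.

By Lemma~\ref{seg} and uniform continuity, there is a $\gamma\in(0,\frac\delta2)$ with the following property. Suppose that $M$ is any integer and that matrix polynomials $\Gamma_j$ satisfy
\begin{equation}\label{close}
\|\Gamma_j(z)-\Phi_{t_j}(z,z^M)\|<\gamma\qquad(z\in\mT,\ 0\le j\le J).
\end{equation}
Then the polygon with vertices $\Gamma_0,\dots,\Gamma_J$ has rank $m$ on $\mT$. If it consists of symbols, its length is at most $(1+\epsilon)(\pi+L+\epsilon)$.

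Choose Laurent polynomials $V_j$ with coefficients in $\mK$ which are within $\frac\gamma3$ of $v_{t_j}$ on $\mT$ and agree with $v_{t_j}$ at $\pm1$. (Take Fej\'er means and add a small affine correction.) We take $V_0=V_J=0$. Outside the real scalar case, put $U_j:=u_{t_j}$.

In the real scalar case, choose real polynomial vectors $H_j$ which agree with $h_{t_j}$ at $\pm1$ and approximate it so well that $\langle H_j,H_{j+1}\rangle>0$ on $[-1,1]$. We take $H_j=G_0$ for $t_j\le0$ and $H_j=G_1$ for $t_j\ge1$. Pick $\eta>0$ with $\eta|H_j|<\frac\gamma3$ on $\mT$ for all $j$. Put $U_j:=\eta H_j$ if $t_j\in[0,1]$, and $U_j:=u_{t_j}$ otherwise. Each $U_j$ is then a positive multiple of $H_j$.

In all cases, for large $M$ the functions
$$
\Gamma_j:=U_j+z^MV_j
$$
are polynomials satisfying \eqref{close}, with $\Gamma_0=G_0$ and $\Gamma_J=G_1$. Write $\Gamma^t=U^t+z^MV^t$ for the piecewise linear interpolation in $t$.

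\smallskip\noindent{\em Step 3: Real zeros in the real scalar case.}
We claim that for large even $M$, no $\Gamma^t$ vanishes on $[-1,1]$. Let $x=\pm1$ and $t\in[t_j,t_{j+1}]$, and put
$$
f:=\frac{h_{t_j}(x)}{|h_{t_j}(x)|}+E_{t_j}(x).
$$
By hypothesis, $f$ makes an angle of at most $\frac\pi4$ with $h_{t_j}(x)$ and with $E_{t_j}(x)$. So it makes an acute angle with $h_{t_{j+1}}(x)$ and with $E_{t_{j+1}}(x)$. It follows that $\langle f,U^t(x)+wV^t(x)\rangle>0$ for all $w\in[0,1]$. By compactness there is an $r\in(0,1)$, independent of $M$, such that
$$
U^t(x)+wV^t(x)\ne0\qquad(r\le|x|\le1,\ w\in[0,1],\ \text{all }t).
$$
Taking $w=x^M$ deals with $r\le|x|\le1$. On $[-r,r]$, the vectors $U^t(x)$ are bounded away from $0$, because $\langle H_j,H_{j+1}\rangle>0$, whereas $x^MV^t(x)\to0$ uniformly. This proves the claim. From now on $M$ is fixed.

\smallskip\noindent{\em Step 4: The remaining points of the disc.}
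Replace every $\Gamma^t$ by $\Gamma^t+B_0+zB_1$, where $B_0,B_1$ are small constant matrices over $\mK$. This preserves \eqref{close} and the conclusion of Step~3. The pairs $(B_0,B_1)$ for which some member of the new polygon is not a symbol form a semialgebraic set, whose real codimension we now estimate. Recall that the matrices of rank less than $m$ have codimension $n+1$, over either field.

If $z\notin\mR$ or $\mK=\mC$, then $(B_0,B_1)\mapsto B_0+zB_1$ maps onto the complex matrices. As $(t,z)$ has three real parameters, a loss of rank at such a point occurs in codimension at least $2(n+1)-3\ge1$. If $\mK=\mR$ and $z\in\mR$, it occurs in codimension at least $(n+1)-2$. This is positive unless $n=m=1$, the case settled in Step~3. Finally, the determinant of the lower block vanishes at $z=\frac i2$, for some $t$, in codimension at least $2-1$.

So there are arbitrarily small $B_0,B_1$ for which the polygon consists of symbols. We join its ends to $G_0$ and $G_1$ by segments, whose lengths tend to $0$ with $B_0,B_1$ by Lemma~\ref{seg}. Since $\epsilon$ was arbitrary, the proposition follows.
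\end{proof}

\begin{theorem}\label{main}
Let $p,q\in\mS$ and $\alpha=\alpha(p,q)$. Put $\alpha^\sharp:=\alpha$ if the index condition holds, and $\alpha^\sharp:=\pi-\alpha$ if it fails.
\begin{enumerate}
\item Outside the real scalar case,
$$
\alpha^\sharp\le\ell(p,q)\le\pi+\alpha.
$$
\item In the real scalar case,
$$
\max\{\varrho(p,q),\alpha^\sharp\}\le\ell(p,q)\le\max\{\varrho(p,q),\pi+\alpha\}.
$$
In particular, $\ell(p,q)=\varrho(p,q)$ whenever $\varrho(p,q)\ge\frac{3\pi}2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Proposition~\ref{low}. The upper bounds are preserved under uniform limits of symbols, so we may assume that $p,q$ have polynomial symbols $G_0,G_1$. We may also assume that $\alpha<\frac\pi2$, by adding a small generic $B_0+zB_1$ to $G_1$. Indeed, the equation $\det(G_0^*G_1)(z)=0$ then has real codimension $2$ for each $z\in\mT\setminus\{\pm1\}$, and codimension at least $1$ for $z=\pm1$.

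\smallskip\noindent(1)
Suppose first that $m\le n$. Choose a continuous family $E_0$ of isometries on $\mT$ with $E_0^*G_0=0$, symmetric if $\mK=\mR$. This is possible because the orthogonal complements form a trivial bundle over each closed half-circle, and the space of orthonormal $m$-frames in $\mC^n$ is connected. Any frames over $\mK$ at $\pm1$ can therefore be joined.

We move $E_0$ by the direct rotation of \cite{DK}. Let $R_j=2\Pi_{G_j}-I$. Since $\|R_1R_0-I\|\le2\sin\alpha<2$, the principal logarithm defines a continuous skew-Hermitian function $X=\frac12\log(R_1R_0)$ with $\|X\|\le\alpha$. It is symmetric if $\mK=\mR$. From $R_0XR_0=-X$ we get $e^XR_0e^{-X}=R_1$. Thus $E_t:=e^{tX}E_0$ satisfies the hypotheses of Proposition~\ref{key} with $L=\alpha$.

If $m>n$, apply this to $p^\top,q^\top$, and transpose the resulting path of rational plants. Transposition preserves $\alpha$, since it replaces each graph by the image of its orthogonal complement under a fixed antiunitary map. It also preserves the index condition. For, with coprime polynomial fractions,
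$$
\det(G_p^*G_q)=\overline{\det D_p}\;\det(I+p^*q)\;\det D_q,
$$
and transposition changes neither the middle factor nor, up to constants, the pole polynomials $\det D_p$, $\det D_q$.

\smallskip\noindent(2)
Choose $\phi_p,\phi_q$ so that the minimum in \eqref{rho} is attained at $j=0$. Choose the signs of the symbols so that $G_0=|G_0|e(\phi_p)$ and $G_1=|G_1|e(\phi_q)$ on $[-1,1]$. For $x=\pm1$, the number $\phi_q(x)-\phi_p(x)$ is within $\alpha$ of a unique multiple of $\pi$. Let $\sigma_x\in\{-1,0,1\}$ be the sign of that multiple, and put
$$
\theta_x:=\phi_q(x)-\phi_p(x)-\sigma_x\pi,\qquad L:=\max\{\alpha,\varrho-\pi\}.
$$
If the multiple is $0$ or $\pm\pi$, then $|\theta_x|\le\alpha$. Otherwise $|\theta_x|\le\varrho-\pi$. So $|\theta_x|\le L$. Let $\psi_x:=\phi_p(x)+\frac\pi2$ if $\sigma_x\ge0$, and $\psi_x:=\phi_p(x)-\frac\pi2$ if $\sigma_x<0$. The curve
$$
c_x(t):=\mC\,e(\psi_x+t\theta_x),\qquad0\le t\le1,
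$$
on the Riemann sphere runs from $G_0(x)^\perp$ to $G_1(x)^\perp$.

We claim that $c_x$ is homotopic to the shortest arc between its ends, with the ends fixed, through $L$-Lipschitz curves. If $|\theta_x|<\frac\pi2$, it is that arc. Otherwise write it as $\mC(\cos\tau\,f_1+\sin\tau\,f_2)$, where $\tau=t|\theta_x|$ and $f_1,f_2$ are real and orthonormal. On the part $\tau\le\frac\pi2$, replace $f_2$ by $e^{iy}f_2$, and let $y$ increase from $0$ to $\pi$. This changes neither the speed nor the ends of that part. The result is a curve of real lines with net rotation $|\theta_x|-\pi$. Linear interpolation of its angle function deforms it to a uniform rotation, without increasing the Lipschitz constant. Finitely many repetitions prove the claim.

Let $\mT_+$ be the closed upper half-circle, and let $\epsilon>0$. Take a continuous $\chi:\mT_+\to\mT_+$ which collapses a short arc at each end to that end, and is so close to the identity that $\angle(G_j(z),G_j(\chi(z)))\le\epsilon$ for $j=0,1$. To each $z$ outside the two short arcs, assign the shortest arc from $G_0(\chi(z))^\perp$ to $G_1(\chi(z))^\perp$. Along the short arcs use the homotopies just found, so that $c_x$ is assigned to $x=\pm1$. Now attach shortest arcs from $G_0(z)^\perp$ and to $G_1(z)^\perp$, and share the time among the three pieces in the ratio $\epsilon:L:\epsilon$.

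We obtain a continuous family, indexed by $z\in\mT_+$, of $(L+2\epsilon)$-Lipschitz curves from $G_0(z)^\perp$ to $G_1(z)^\perp$. At $x=\pm1$ the curve is $c_x(\vartheta(t))$, where $\vartheta$ is a nondecreasing map of $[0,1]$ onto itself.

As $[0,1]\times\mT_+$ is contractible, this family of lines is spanned by a continuous family of unit vectors $E_t(z)$. We can arrange that
$$
E_t(x)=e(\psi_x+\vartheta(t)\theta_x)\qquad(x=\pm1)
$$
by multiplying by a phase, whose real argument is prescribed on these two sides of the square and interpolated between them. Extend $E_t$ symmetrically to $\mT$, and on $[-1,1]$ put
$$
h_t:=\big((1-t)|G_0|+t|G_1|\big)\;e\big((1-\vartheta(t))\phi_p+\vartheta(t)\phi_q\big).
$$
At $x=\pm1$, the angle from $h_t(x)$ to $E_t(x)$ is
$\psi_x-\phi_p(x)-\vartheta(t)\sigma_x\pi$, which lies in $[-\frac\pi2,\frac\pi2]$. So Proposition~\ref{key} applies, and gives $\ell\le\pi+L+2\epsilon$. Since $\pi+L=\max\{\pi+\alpha,\varrho\}$, we are done.
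\end{proof}

\noindent{\bf The size of the space of plants.}
The lower bound $\pi-\alpha$ is attained. Take $p=0$ and $q=cz^{-k}$, where $c>0$ and $k\ge1$. Then $\alpha=\arctan c$ and the winding number is $k$. Follow $(\sin t,\cos t)^\top$ for $0\le t\le\frac\pi2$, and then $(\cos t,z^k\sin t)^\top$ for $0\le t\le\frac\pi2-\alpha$. Adding $\eta z^{k+1}$ to the second entry makes all these symbols, and letting $\eta\to0$ gives
$$
\ell(0,cz^{-k})=\pi-\arctan c.
$$
The lower bound persists if $q$ is placed in one entry of an otherwise zero matrix. Hence, outside the real scalar case, the diameter of $(\mS,\ell)$ lies in $[\pi,\frac{3\pi}2]$. For $k=2$ we have $\varrho=\arctan c$, so also in the real scalar case a bound $\ell\le\max\{\varrho,C\}$ requires $C\ge\pi$.

In the real scalar case, let $T(p):=\frac12(\phi_p(1)-\phi_p(-1))$. By \eqref{rho}, $\varrho$ exceeds $|T(p)-T(q)|$ by a number in $[0,\frac\pi2]$. Therefore
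$$
|T(p)-T(q)|\le\ell(p,q)\le|T(p)-T(q)|+\tfrac{3\pi}2.
$$
The function $T$ is continuous on the connected space $\mS$, and it is unbounded in both directions by \eqref{cauchy}. So it maps onto $\mR$: up to an additive error of $\frac{3\pi}2$, the space of real scalar plants is a line.

\section{Geodesics between nearby plants}\label{S5}

\noindent In this section $m=n=1$, and $\mK$ is either field. Proposition~\ref{low} gives $\ell\ge\arcsin d$. We first show that equality is not automatic, even locally.

\begin{proposition}\label{nomid}
For $0<\beta<\frac\pi4$, the plants $p=z$ and $q=(z+\sin2\beta)/\cos2\beta$ satisfy $d(p,q)=\sin\beta$ and $\ell(p,q)>\beta$.
\end{proposition}

\begin{proof}
Take $G_0=(z,1)^\top$ and $G_1=(z+\sin2\beta,\cos2\beta)^\top$. Let $f=\cos\beta+z\sin\beta$, which has no zero in $\overline\mD$. Then $\det(G_0,G_1)=-2f\sin\beta$, and on $\mT$ we have $|G_1|^2=2|f|^2$ and $G_0^*G_1=2\bar f\cos\beta$. So the index condition holds, and $\angle(G_0,G_1)=\beta$ at every point of $\mT$. The unique midpoint of the two lines is spanned by $\bar fG_0+G_1$, and corresponds to the value
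$$
r(z)=\frac{z\,\big((1+\cos\beta)z+\sin\beta+\sin2\beta\big)}{(\cos\beta+\cos2\beta)z+\sin\beta}.
$$
The denominator vanishes at a point of $\mD\setminus\{0\}$. This point is a pole of $r$, since a cancellation would make $G_0$ and $G_1$ dependent there.

Suppose that $\ell(p,q)=\beta$. Let $r_j$ be the halfway points of paths whose lengths are less than $\frac\pi4$ and tend to $\beta$. By uniqueness of midpoints, $r_j\to r$ pointwise on $\mT$. Since $\alpha(0,p)=\frac\pi4$, the first half of each path stays within the angle $\frac{3\pi}8$ of the plant $0$. Along it the denominator has no zero on $\mT$, and by Lemma~\ref{top} its winding number stays $0$. So the $r_j$ lie in $A_\mC$ and are uniformly bounded. By dominated convergence the negative Fourier coefficients of $r$ vanish, which is a contradiction.
\end{proof}

In that example the chordal distance is maximal at every frequency. When it is not, there is room for a geodesic.

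\begin{proposition}\label{crit}
Let $G_0,G_1$ be symbols of plants $p\ne q$, all of whose convex combinations are symbols. Put $\kappa(z):=\sin\angle(G_0(z),G_1(z))$ and $\alpha=\alpha(p,q)$. Suppose that on $\mT$ we have $G_0^*G_1\neq0$ and
\begin{equation}\label{zeta}
\frac{G_0^*G_1}{|G_0^*G_1|}\cdot\frac{|G_1|}{|G_0|}=e^{\zeta},\qquad
|\zeta(z)|\le\frac12\Big(1-\frac{\kappa(z)^2}{\sin^2\alpha}\Big).
\end{equation}
Then the segment from $G_0$ to $G_1$ is a geodesic, of length $\alpha$.
\end{proposition}

\begin{proof}
Parametrise the segment, up to scalar factors, by $G_0+\tau G_1$ with $0\le\tau\le\infty$. Write $\zeta=\xi+i\eta$. As $|\eta|\le\frac12$, we have $\cos\eta\ge e^{-|\eta|}$. So the speed at $z$ is
$$
\frac{\kappa(z)}{e^{-\xi}+2\tau\sqrt{1-\kappa(z)^2}\,\cos\eta+\tau^2e^{\xi}}
\le\frac{\kappa(z)e^{|\zeta|}}{1+2\tau\cos\alpha+\tau^2}.
$$
Since $ye^{(1-y^2)/2}\le1$ on $[0,1]$, the last numerator is at most $\sin\alpha$. Hence the length is at most
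$$
\int_0^\infty\frac{\sin\alpha}{1+2\tau\cos\alpha+\tau^2}\,d\tau=\alpha,
$$
and no path is shorter, by Proposition~\ref{low}.
\end{proof}

\begin{theorem}\label{rod}
Let $a\in(0,1)$.
\begin{enumerate}
\item For all $b$ sufficiently close to $a$, the plants $p_a,p_b$ are joined by a geodesic of real plants, and $\ell(p_a,p_b)=\arcsin d(p_a,p_b)$.
\item For every $b\in(a,1)$, the sensor path from $p_a$ to $p_b$ has length strictly greater than $\ell(p_a,p_b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $b\ne a$, define on $\mT$
$$
k_b:=\frac{|\det(G_a,G_b)|^2}{(b-a)^2|G_a|^2|G_b|^2},\qquad
k_a:=\frac{|\partial_ap_a|^2}{(1+|p_a|^2)^2}.
$$
By Section~\ref{S3}, $k_b\to k_a$ uniformly as $b\to a$. The function $k_a$ vanishes at $\pm1$, and is positive and real analytic elsewhere. Put $g_b:=1-k_b/\max_\mT k_b$, including for $b=a$. Then $g_b\to g_a$ uniformly, and $g_a$ has finitely many zeros on $\mT$, none of them at $\pm1$. Let $\zeta_b$ be the principal logarithm of the expression in \eqref{zeta} formed from $G_a,G_b$. It tends uniformly to $0$, and
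$$
\zeta_b=\frac12\log\frac{(G_a^*G_b)(G_b^*G_b)}{(G_b^*G_a)(G_a^*G_a)}.
$$

The function $G_b(z)$ is holomorphic in $(b,z)$ near $\{a\}\times(\mT\setminus\{1\})$, and $\overline{G_b(z)}=G_b(1/z)$ on $\mT$. Let $\Omega$ be a union of small discs with disjoint closures, centred at the zeros of $g_a$, and invariant under conjugation. If the discs are small enough, then $g_b$ and $\zeta_b$ extend to symmetric holomorphic functions near $\overline\Omega$, which converge uniformly there to $g_a$ and $0$. We may assume that $g_a$ has no further zeros in $\overline\Omega$.

Let $R_b$ be the monic polynomial whose zeros are those of $g_b$ in $\Omega$, with multiplicities. By Hurwitz's theorem, $R_b\to R_a$. Hermite interpolation of $\zeta_b$ at these zeros gives the polynomial
$$
F_b(z)=\frac1{2\pi i}\int_{\partial\Omega}\frac{R_b(w)-R_b(z)}{(w-z)R_b(w)}\,\zeta_b(w)\,dw.
$$
Its coefficients are real and tend to $0$ as $b\to a$. The quotient $(\zeta_b-F_b)/g_b$ is holomorphic in $\Omega$ and tends uniformly to $0$ on $\partial\Omega$, hence in $\Omega$. It also tends uniformly to $0$ on $\mT\setminus\Omega$, where $g_b$ is bounded below. Thus, for $b$ close to $a$,
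$$
|\zeta_b-F_b|\le\tfrac12g_b\quad\text{on }\mT.
$$
This is condition \eqref{zeta} for the symbols $G_a$ and $e^{-F_b}G_b$. These are uniformly close, so their convex combinations are symbols and the index condition holds. Proposition~\ref{crit} now gives (1).

\smallskip\noindent(2)
A part of a geodesic is a geodesic, so we may take $b$ as close to $a$ as we like. By (1), it is enough to show that the sensor path cannot have length $\alpha(p_a,p_b)$. Suppose that it does. The maximum defining $\alpha(p_a,p_b)$ is attained at some $s=i\omega$ with $0<\omega<\infty$. The curve $x\mapsto p_x(i\omega)$ on the sphere is then no longer than the distance between its ends, so it lies on a great circle. Hence $W(x):=\cosh(x\sqrt{i\omega})$ lies on a circle or a line:
$$
c_0|W(x)|^2+\operatorname{Re}(c_1W(x))+c_2=0,\qquad c_0,c_2\in\mR,\quad(c_0,c_1)\ne(0,0).
$$
This holds on $[a,b]$, and so by analyticity for all real $x$. As $x\to\infty$, however, $W(x)\sim\frac12e^{x(1+i)\sqrt{\omega/2}}$ spirals out to infinity. This forces first $c_0=0$ and then $c_1=0$, a contradiction.
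\end{proof}

\section{Computation of $\ell(p_{a,\lambda},p_{b,\lambda})$}\label{S6}

\noindent We now take $\mK=\mR$ and include the reaction term. For $a\in(0,1)$, define
$$
\tau(a):=\begin{cases}
(-1)^{(r-1)/2}/r&\text{if $a=k/r$ in lowest terms, with $k$ and $r$ odd},\\
0&\text{otherwise}.
\end{cases}
$$

\begin{theorem}\label{react}
Let $a,b\in(0,1)$ and $\lambda>0$, with $\sqrt\lambda\notin\pi\mZ$. Let $J:=I(p_{b,\lambda})-I(p_{a,\lambda})$, as given by \eqref{sum}, and let
$\beta:=\arctan p_b(-\lambda)-\arctan p_a(-\lambda)$.
\begin{enumerate}
\item If $|J|\ge4$, then
$$
\ell(p_{a,\lambda},p_{b,\lambda})=\min_{j\in\mZ}\max\big\{|j|\pi,\ |(j+J)\pi+\beta|\big\}.
$$
\item As $\lambda\to\infty$ through such values, with $a,b$ fixed,
$$
\frac{\ell(p_{a,\lambda},p_{b,\lambda})}{\sqrt\lambda}\longrightarrow\frac{|\tau(a)-\tau(b)|}2.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Both plants vanish at $s=\infty$. By \eqref{rho} and \eqref{cauchy}, the minimum in (1) is therefore $\varrho$, for every value of $J$. Since $|\beta|<\pi$,
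$$
\tfrac\pi2(|J|-1)\le\varrho\le\tfrac\pi2(|J|+2).
$$
Theorem~\ref{main} gives (1), and shows that always $\big|\ell-\frac\pi2|J|\big|\le\frac{3\pi}2$.

For (2) it remains to see that the terms of \eqref{sum} have mean $\tau(a)$. If $a$ is irrational, the mean is $0$ by equidistribution. Otherwise let $r$ be the denominator of $(1-a)/2$. The mean is then the average of $\sgn\operatorname{Re}w$ over the $r$th roots of unity $w$. For even $r$ this is $0$. For odd $r$, exactly $2\lfloor r/4\rfloor+1$ roots have positive real part and the rest have negative real part, so the average is $(-1)^{(r-1)/2}/r$. Finally, $r$ is odd exactly when $a$ is a quotient of odd integers, and then $r$ is the denominator of $a$.
\end{proof}

\noindent{\bf Example.}
Let $a=\frac13$, $b=\frac23$ and $\lambda=\mu^2$, where $\mu=(6k-\frac12)\pi$ and $k\ge2$ is an integer. The sum \eqref{sum} has $6k$ terms. They repeat the pattern $+,-,-$ for $a$, and the pattern $+,+,-,-,-,+$ for $b$. So $J=2k$, and no unstable mode is hidden from either sensor. Also $p_a(-\lambda)=\frac{\sqrt3}{2\mu}$ and $p_b(-\lambda)=\frac1{2\mu}$, so $-\pi<\beta<0$. The minimum in Theorem~\ref{react} is thus attained at $j=-k$, with value $k\pi$.

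To estimate $d$, write $\sqrt{i\omega-\mu^2}=x+iy$. Then $y^2-x^2=\mu^2$, so $0\le|y|-\mu\le x^2/(2\mu)$. As $\cos\mu=0$, this gives $|\cos y|\le\mu^{-1}\cosh x$. Hence
$$
|p_{a,\lambda}(i\omega)|\le\frac{\cosh x}{\mu\sqrt{\cosh^2x-\cos^2y}}\le\frac1{\sqrt{\mu^2-1}}<\frac1{16k},
$$
and the same bound holds for $p_{b,\lambda}$. The two symbols from Section~\ref{S3} contain the same Blaschke product. Their inner product on the imaginary axis is therefore $1+\overline{p_{a,\lambda}}\,p_{b,\lambda}$, which has positive real part, and the index condition holds. We conclude that
$$
d(p_{\frac13,\lambda},p_{\frac23,\lambda})<\frac1{8k},\qquad
\ell(p_{\frac13,\lambda},p_{\frac23,\lambda})=k\pi.
$$

\end{document}
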